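\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\RP{\mathbb{RP}}
\def\M{\mathbf{M}}
\def\eps{\varepsilon}

\begin{document}

\title[The conditional factor of the Christoffel function]{The conditional factor in the disintegration of the Christoffel function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lasserre proved that the Christoffel function (CF) of degree $t$ of a measure on $\R^n\times\R^p$ is the CF of the marginal times the CF of a linear functional, which is a measure when $p=1$. For every $p$ we obtain a disintegration whose conditional factor is a positive measure. It is an inequality, with equality on the support of that measure, and we find all pairs $(p,t)$ for which it is always an identity. Under regularity assumptions it is asymptotically an identity inside the fiber, and the conditional factor converges to an explicit measure. On a box the limit is $\binom{n+p}{p}$ times the conditional distribution. We also disprove both parts of Lasserre's conjecture that his functional is a measure and is independent of $t$.
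\end{abstract}
\maketitle

\section{Introduction}
Let $\mu$ be a probability measure with compact support $\Omega\subset\R^n\times\R^p$, marginal $\phi$ on $\R^n$, and conditional distributions $\hat\mu(dy\,|\,x)$. Lasserre \cite[Theorem 3.1]{Las} showed that its Christoffel functions split in the same way as $\mu$ does:
\begin{equation}\label{las}
\Lambda^\mu_t(x,y)\,=\,\Lambda^\phi_t(x)\cdot\Lambda^{\nu_{x,t}}_t(y)\,,\quad\forall y\in\R^p\,.
\end{equation}
Here $\nu_{x,t}$ is a linear functional, obtained from a convex program, which has a representing measure when $p=1$. He conjectured that it has one for all $p$ and that it is independent of $t$, and he asked how it is related to $\hat\mu(dy\,|\,x)$. The purpose of this paper is to extend the disintegration with a measure to all $p$, and to identify the conditional factor as $t$ grows.

\paragraph{Contribution} We prove three results.

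(i) For all $p$ and $t$ there is a positive measure $\rho_{x,t}$ (possibly with mass at infinity) such that
\[\Lambda^\mu_t(x,y)\,\le\,\Lambda^\phi_t(x)\cdot\Lambda^{\rho_{x,t}}_t(y)\,,\quad\forall y\in\R^p\,,\]
with equality on its support. It represents $\nu_{x,t}$ whenever some measure does. This happens for all $\mu$ and $x$ if and only if $p=1$, or $t=1$, or $(p,t)=(2,2)$. See Theorem \ref{th-exact}.

(ii) For $p=1$, the functional $\nu_{x,t}$ depends on $t$ for \emph{every} $\mu$ and almost every $x$. See Theorem \ref{th-dep}.

(iii) Our main result is Theorem \ref{th-main}. Under assumptions of the kind used in \cite[Theorem 3.4]{Las}, the inequality in (i) is asymptotically an equality inside the fiber of $\Omega$ over $x$, and $\rho_{x,t}$ converges, weakly and in all moments. In the standard situation the limit is
\begin{equation}\label{intro-lim}
\nu_x(dy)\,=\,\binom{n+p}{p}\,\frac{w_X(x)}{w_\Omega(x,y)}\,f(y\,|\,x)\,\sigma_x(dy)\,.
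\end{equation}
Here $f(y\,|\,x)$ is the conditional density, $w_\Omega$ and $w_X$ are the equilibrium densities of $\Omega$ and of its projection $X$ on $\R^n$, and $\sigma_x$ is the equilibrium measure of $\R^p$ in the external field $V_\Omega(x,\cdot)$, where $V_\Omega$ is the extremal function of $\Omega$. If $p=1$ or $\Omega=X\times Y$, then $\nu_{x,t}$ has the same limit. So on products $\nu_{x,t}$ tends to a measure, although it need not be one.

\paragraph{Related work} The closest result is \cite[Theorem 3.4]{Las}, which gives the limit of the \emph{function} $t\Lambda^{\nu_{x,t}}_t$ inside the fiber when $p=1$. This does not give the limit of $\nu_{x,t}$, because $\sigma_x$ depends on the growth of the reciprocal function outside the fiber. The CF of a product measure is factorized in \cite{LS}, and positive univariate polynomials are studied through a moment problem in \cite{SW}. To our knowledge the conjecture and the limit had both remained open. Our construction of $\rho_{x,t}$ is an instance of the equivalence theorem for D-optimal designs \cite{KW}. The convergence of such designs is due to \cite{BBLW}, and we use the more general criterion of \cite{BBW}. Localization by rapidly decreasing polynomials is a standard tool for CFs; see e.g. \cite{KL}.

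\section{Notation, definitions and preliminary results}
\subsection{Notation and definitions}
Put $d:=n+p$, $z:=(x,y)$, $s_n(t):=\binom{n+t}{n}$ and $N_t:=s_p(t)$, with $t\ge1$. Let $\R[z]_t$ be the space of polynomials of degree at most $t$. We write $\|F\|_A:=\sup_A|F|$, $|A|$ for Lebesgue measure, and $B(y,\delta)$ for an open ball. For polynomials, $F\preceq G$ means that $G-F$ is a sum of squares (SOS). This order is preserved when we multiply by an SOS or fix some variables. Constants $c,C>0$ do not depend on $t$, and \emph{exponentially small} means $O(e^{-ct})$.

\paragraph{Christoffel function}
Let $L$ be a linear functional on $\R[z]_{2t}$ whose moment matrix $\M_t(L)$ is positive definite, and let $(P_i)$ be an orthonormal basis of $\R[z]_t$ for $L$. Then
\[K^L_t:=\sum_iP_i^2\,,\qquad\Lambda^L_t(z):=1/K^L_t(z)=\min\{L(q^2):\,q\in\R[z]_t,\ q(z)=1\}\,.\]
We identify a measure with the functional it defines. By Nesterov \cite[Theorem 17.3]{Nes}, the map $L\mapsto K^L_t$ is a bijection from the set of such functionals onto the interior of the cone of SOS of degree at most $2t$. It is continuous, so by invariance of domain it is a homeomorphism.

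\paragraph{The conditional factor}
Throughout, $\M_t(\mu)$ is positive definite for all $t$, and $X,Y$ are the projections of $\Omega$ on $\R^n$ and $\R^p$. For fixed $x$ let
\[k_t(y):=K^\mu_t(x,y)\,,\qquad\Pi_t(y):=k_t(y)/K^\phi_t(x)\,.\]
The polynomials $P_i(x,\cdot)$ span $\R[y]_t$, so $\Pi_t$ has a positive definite Gram matrix. Hence there is a unique $\nu_{x,t}$ with $K^{\nu_{x,t}}_t=\Pi_t$, which is \eqref{las}. We also put
\[\Omega_x:=\{y:(x,y)\in\Omega\}\,,\qquad U:=\{y:(x,y)\in\mathrm{int}(\Omega)\}\,.\]

\paragraph{Mass at infinity}
If $F\in\R[y]_{2t}$, then $F/(1+|y|^2)^t$ extends continuously to the projective space $\RP^p$. A \emph{projective measure} is a functional $\rho(F)=\int F\,(1+|y|^2)^{-t}d\tilde\rho$, given with a finite positive measure $\tilde\rho$ on $\RP^p$. Its support is that of $\tilde\rho$, and $F\rho$ denotes the measure $F\,(1+|y|^2)^{-t}\tilde\rho$. Thus $\rho$ is an ordinary measure on $\R^p$ plus a part at infinity, which affects only the moments of degree exactly $2t$.

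\subsection{Sum-of-squares inequalities}
\begin{lemma}\label{lem-sos}
(i) If $q_i\in\R[z]_t$ and $L((\sum c_iq_i)^2)\le C\sum c_i^2$ for all real $c_i$, then $\sum q_i^2\preceq CK^L_t$. In particular $S\preceq L(S)K^L_t$ for every SOS $S$ of degree at most $2t$.

(ii) If $j+\deg q\le t$, then $q^2K^\mu_j\preceq\|q\|_\Omega^2K^\mu_t$.

(iii) If $\mu$ has a bounded density, then $K^\mu_t\succeq c\,t^d$.
\end{lemma}
\begin{proof}
(i) The coordinates of the $q_i$ in an orthonormal basis are the columns of a matrix $A$ with $\|A\|^2\le C$. So $CI-AA^T$ is a positive semidefinite Gram matrix of the difference.

(ii) Apply (i) to the products of $q$ with an orthonormal basis of $\R[z]_j$.

(iii) After scaling, $\mu\le C\omega^{\otimes d}$, where $\omega$ is the arcsine law on $[-1,1]$. By (i), $\prod_{i}K^\omega_j(z_i)\preceq CK^\mu_t$ with $j=\lfloor t/d\rfloor$. The Chebyshev polynomials satisfy $T_{2i}=2T_i^2-1$, so $T_i^2+T_{2i}^2\ge1/4$ and $K^\omega_j=1+2\sum_{i=1}^jT_i^2\ge(j+1)/8$ on $\R$. In one variable this implies $K^\omega_j\succeq(j+1)/8$. Now multiply these $d$ inequalities.
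\end{proof}

\subsection{Extremal functions and equilibrium measures}
We refer to \cite{Kli} for pluripotential theory. The extremal function of $\Omega$ is
\[V(z)=V_\Omega(z):=\sup\Big\{\tfrac1{\deg q}\log|q(z)|:\ q\in\C[z],\ \deg q\ge1,\ \|q\|_\Omega\le1\Big\}\,,\quad z\in\C^d.\]
On $\R^d$ it vanishes exactly on $\Omega$. If $|z|\le R$ on $\Omega$, then $V\ge\log^+(|z|/R)$ on $\R^d$. We call $\mu$ \emph{regular} if $V$ is continuous and $\|K^\mu_t\|_\Omega=e^{o(t)}$ (the Bernstein--Markov property). The next fact is classical on compact sets, but we need it up to infinity.

\begin{lemma}\label{lem-unif}
If $\mu$ is regular and $(P_i)$ is an orthonormal basis of $\R[z]_t$ for $\mu$, then $\frac1{2t}\log\sum_i|P_i|^2\to V$ uniformly on $\C^d$.
\end{lemma}
\begin{proof}
The upper bound follows from $|P_i|\le\|P_i\|_\Omega\,e^{tV}$.

For the lower bound, $H(\zeta,\zeta z):=|\zeta|e^{V(z)}$ extends to an absolutely homogeneous plurisubharmonic (psh) function on $\C^{d+1}$ with $c|Z|\le H(Z)\le C|Z|$. We have $H\le1$ on $\tilde\Omega:=\{(\zeta,\zeta z):|\zeta|=1,\,z\in\Omega\}$, hence on its polynomial hull, which equals its psh hull. As $\tilde\Omega$ is circled, this hull is cut out by homogeneous polynomials. So if $\eta>0$ and $H(Z)=e^\eta$, there is a form $P$ with $\|P\|_{\tilde\Omega}\le1$ and $|P|^{1/\deg P}>e^{-\eta}H$ at $Z$.

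This inequality is homogeneous and defines an open set, so finitely many forms serve for all $Z\ne0$. Multiply their powers by bounded powers of a largest coordinate. For all $t$ and $z$ this gives $q\in\C[z]_t$ with $\|q\|_\Omega\le1$ and $|q(z)|\ge c\,e^{t(V(z)-\eta)}$. Finally $|q|^2\le\sum_i|P_i|^2$.
\end{proof}

Let $\mu$ be regular. By Lemma \ref{lem-unif}, $V-\frac12\log(1+|z|^2)$ extends continuously to projective space. In particular $V$ is uniformly continuous. Fix $x\in X$ and put $Q(y):=V(x,y)$ for $y\in\R^p$. As $1\le K^\phi_t(x)\le\|K^\mu_t\|_\Omega$,
\begin{equation}\label{growth}
\Pi_t\,=\,e^{2tQ+o(t)}\quad\mbox{uniformly on $\R^p$.}
\end{equation}
Let $V_Q$ be the regularized upper envelope of the psh functions $u\le\log^+|y|+O(1)$ on $\C^p$ with $u\le Q$ on $\R^p$. We define $\sigma_x$ as $(dd^cV_Q)^p$, normalized to have mass one. It is carried by $\R^p$ and gives no mass to algebraic hypersurfaces.

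\begin{lemma}[Berman, Boucksom and Witt Nystr\"om]\label{lem-bbw}
Let $\tau_t$ be projective measures on $\R[y]_{2t}$ with positive definite moment matrices. Suppose that $e^{2tQ}\tau_t$ has mass at most $e^{o(t)}$ and that $K^{\tau_t}_t\le e^{2tQ+o(t)}$ uniformly. Then $K^{\tau_t}_t\tau_t/N_t\to\sigma_x$ weakly on $\RP^p$.
\end{lemma}
This is \cite[Theorem C]{BBW} for the weighted compact set $(\RP^p,Q)$ and the normalized measures $e^{2tQ}\tau_t$. The volume condition of that theorem holds because the weighted $L^2$ and sup norms differ by a factor at most $e^{o(t)}$.

\subsection{Localizing a linear functional}\label{sec-loc}
We keep $\mu$ regular and $x\in X$. Call a sequence of functionals $L_t$ on $\R[y]_{2t}$ \emph{tame} if for every $\eps>0$,
\[|L_t(F)|\,\le\,e^{o(t)}\,\sup_{\R^p}|F|e^{-2tQ}\quad\mbox{uniformly for $\deg F\le(2-\eps)t$.}\]
The next lemma gives tameness without a representing measure. It uses Oka's device of mapping into a polydisc; related estimates for submultiplicative norms appear in \cite{Fin}.

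\begin{lemma}\label{lem-tame}
Let $\Omega=X\times Y$. If $0\le L_t(q^2)\le e^{o(t)}\|q\|_Y^2$ uniformly for $q\in\R[y]_t$, then $(L_t)$ is tame.
\end{lemma}
\begin{proof}
From the definition, $V(x,\cdot)=V_Y$. Fix $\eta>0$. By Lemma \ref{lem-unif} there is a degree $k$ for which suitable multiples $q_1,\ldots,q_J$ of the $P_i(x,\cdot)$ span $\R[y]_k$ and satisfy
\[\|q_i\|_Y\le1\,,\qquad\max_i|q_i|\ge e^{k(V_Y-\eta)}\ \mbox{ on $\C^p$.}\]
Their homogenizations map $\C^{p+1}$ onto a closed algebraic cone $\mathcal Z\subset\C^J$, a Veronese cone.

Let $j:=2\lfloor t/k\rfloor$ and $\deg F\le jk$. Then $F=H(q_1,\ldots,q_J)$ for a form $H$ of degree $j$. Since $|F|\le\|F\|_Y\,e^{jkV_Y}$, we have $|H|\le e^{\eta jk}\|F\|_Y$ on $\mathcal Z\cap\Delta$, where $\Delta$ is the open unit polydisc. By Cartan's Theorem B and the open mapping theorem, there is $C$ such that every holomorphic function on $\mathcal Z\cap\Delta$ bounded by $1$ has an extension to $\Delta$ bounded by $C$ on $e^{-\eta}\Delta$. Extend $H|_{\mathcal Z\cap\Delta}$ in this way. As $\mathcal Z$ is a cone, the homogeneous part of degree $j$ of the extension still equals $H$ on $\mathcal Z$. By Cauchy's estimates, and after taking real parts,
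\[F=\sum_{|\alpha|=j}c_\alpha\,q^\alpha\,,\qquad|c_\alpha|\le Ce^{4\eta t}\|F\|_Y\,.\]
Each $q^\alpha$ is a product of two elements of $\R[y]_t$ bounded by $1$ on $Y$, so $|L_t(q^\alpha)|\le e^{o(t)}$ by Cauchy--Schwarz. There are $O(t^J)$ terms. The result follows because $jk>2t-2k$, $Q=0$ on $Y$, and $\eta$ is arbitrary.
\end{proof}

\paragraph{Polynomial cutoffs}
Fix $\eps\in(0,1/16)$ and put
\[m:=\lfloor\eps t\rfloor\,,\qquad t':=t-8m\,,\qquad\theta:=1-8\eps=\lim t'/t\,.\]
Let $b(z):=1-|z|^2/(4R)^2$. There is $c_0>0$ such that
\begin{equation}\label{peak}
|b(z-u)|\,\le\,\exp\big(2V(z)-c_0\min(1,|z-u|^2)\big)\,,\quad\forall u\in\Omega,\ z\in\R^d.
\end{equation}
This is clear if $|z-u|\le4R$. Otherwise $|b(z-u)|\le|z|^2/(4R^2)\le e^{2V(z)}/4$.

For $0\le\varphi\in C_c(\mathrm{int}(\Omega))$ define the Landau polynomial
\[\varphi_m(z):=\int\varphi(u)\,b(z-u)^{2m}du\,\Big/\int_{|u|\le4R}b(u)^{2m}du\,.\]
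It is an SOS of degree at most $4m$. On $\{|z|\le3R\}$ it is at most $\sup\varphi$ and tends uniformly to $\varphi$. The denominator is of order $m^{-d/2}$, so by \eqref{peak},
\begin{equation}\label{landau}
\varphi_m(z)\,\le\,\exp\big(4mV(z)-2c_0m\min(1,\mathrm{dist}(z,\mathrm{supp}\,\varphi)^2)+o(t)\big)\,.
\end{equation}
We use the same construction in $\R^p$, with $U$ and $Q$ in place of $\mathrm{int}(\Omega)$ and $V$.

For $y_0\in U$ let $z_0:=(x,y_0)$ and $a:=\min(1,\mathrm{dist}(z_0,\partial\Omega)/4)$. Call $\delta>0$ \emph{admissible} if $\delta<a/2$ and $|V(z)-V(z')|\le c_0\eps a^2/2$ whenever $|z-z'|\le\delta$. All small $\delta$ are admissible, uniformly for $y_0$ in a compact subset of $U$. The next lemma says that, after averaging over translations, a tame functional sees only the integral of a localized polynomial.

\begin{lemma}\label{lem-slide}
Let $(L_t)$ be tame, $\delta$ admissible, $B:=B(y_0,\delta)$ and $0<\delta'<\delta$. Let $S_t\in\R[y]_{2t-8m}$ satisfy $|S_t|\le e^{(2t-8m)Q+o(t)}$ uniformly on $\R^p$, and be exponentially small on each compact subset of $\{y\in U:|y-y_0|>\delta'\}$. Then for $0\le\varphi\in C_c(B(y_0,\delta-\delta'))$,
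\[\int_{|h|\le\delta}L_t\big(\varphi_m\,S_t(\cdot-h)\big)\,dh\,=\,L_t(\varphi_m)\int_BS_t\,dy+O(e^{-ct})\,.\]
\end{lemma}
\begin{proof}
The error is $L_t(F_t)$, where $F_t(y):=\varphi_m(y)\big[\int_{B(y,\delta)}S_t-\int_BS_t\big]$ has degree at most $2t-4m$. It suffices to show that $F_te^{-2tQ}$ is uniformly exponentially small. Choose $\delta''<\delta-\delta'$ with $\mathrm{supp}\,\varphi\subset B(y_0,\delta'')$.
\begin{itemize}
\item If $|y-y_0|\le\delta''$, the symmetric difference of the two balls lies in the set $\{\delta-\delta''\le|u-y_0|\le2\delta\}$, where $S_t$ is exponentially small.
\item If $\delta''\le|y-y_0|\le2a$, then $Q=0$ on both balls. So the bracket is at most $e^{o(t)}$ in modulus, while $\varphi_m$ is exponentially small.
\item If $|y-y_0|\ge2a$, the bracket is at most $\exp((2t-8m)Q(y)+c_0\eps a^2t+o(t))$ in modulus, while $\varphi_m(y)\le\exp(4mQ(y)-2c_0\eps a^2t+o(t))$.\qedhere
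\end{itemize}
\end{proof}

\section{Main results}
\subsection{A disintegration with a measure for every $p$}
\begin{theorem}\label{th-exact}
Let $n,p,t\ge1$.

(i) For every $\mu$ and $x\in\R^n$ there is a projective measure $\rho_{x,t}$, with positive definite moment matrix, such that
\begin{equation}\label{ineq}
\Lambda^\mu_t(x,y)\,\le\,\Lambda^\phi_t(x)\cdot\Lambda^{\rho_{x,t}}_t(y)\,,\quad\forall y\in\R^p\,,
\end{equation}
and such that the ratio of the two sides, extended to $\RP^p$, equals $1$ on the support of $\rho_{x,t}$. These properties determine its moments up to degree $2t$. Any measure representing $\nu_{x,t}$ has these properties.

(ii) If $p=1$, or $t=1$, or $(p,t)=(2,2)$, then $\nu_{x,t}$ has a representing measure on $\R^p$ and \eqref{ineq} is an identity.

(iii) In all other cases there are a product measure $\mu$, with a smooth positive density on a box, and a nonempty open set of $x\in X$ for which $\nu_{x,t}$ has no representing measure, not even a projective one.
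\end{theorem}
\begin{proof}
(i) We follow the argument of \cite{KW}. A probability measure $\xi$ on $\RP^p$ defines the projective measure $\rho(F):=N_t\int F/\Pi_t\,d\xi$. By compactness some $\xi$ maximizes $\det\M_t(\rho)$, and the maximum is positive. The derivative of $\log\det\M_t(\rho)$ in the direction $\delta_y-\xi$ is $N_t(K^\rho_t(y)/\Pi_t(y)-1)$. Hence $K^\rho_t\le\Pi_t$, which is \eqref{ineq}. As $\int K^\rho_t/\Pi_t\,d\xi=\rho(K^\rho_t)/N_t=1$, the ratio is $1$ on the support.

If $\rho$ and $\rho'$ both have the stated properties, then
\[\mathrm{tr}\big(\M_t(\rho)^{-1}\M_t(\rho')\big)=\rho'(K^\rho_t)\le\rho'(\Pi_t)=\rho'(K_t^{\rho'})=N_t\,,\]
and symmetrically. So the positive eigenvalues $\lambda_i$ of this matrix product satisfy $\sum(\lambda_i+1/\lambda_i)\le2N_t$, and all of them equal $1$. The last assertion is \eqref{las}.

(ii) This argument is standard; see e.g. \cite{FN}. By Hilbert's theorem every nonnegative element of $\R[y]_{2t}$ is an SOS in these cases. So $\nu_{x,t}$ is interior to the dual of the cone of nonnegative polynomials. This dual is the closure of the convex cone generated by point evaluations, and a convex set has the same interior as its closure.

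(iii) \emph{Step 1.} We find a projective measure $\psi_0$ with $\psi_0(1)=1$, a basis $(e_i)$ of $I:=\{e\in\R[y]_t:\psi_0(e^2)=0\}$, and $q\in\R[y]_t$, such that $S_0:=1+\sum e_i^2$ satisfies
\begin{equation}\label{gap}
q^2\le CS_0\ \mbox{ on $\R^p$ for some $C$,}\qquad q^2\preceq cS_0\ \mbox{ for no $c>0$.}
\end{equation}
The examples are modelled on the sextic of \cite{BCJ}.

Let $t\ge3$ and $p\ge2$. Put $G:=\prod_{j=1}^{t-1}(y_1-jy_2)$ and $w:=(1,0,\ldots,0)$. Let $\psi_0$ be a measure on $\R^p$ with finite moments and support $\{G=0\}\cup\{w\}$. Then $I$ has the basis $G\cdot(y_i-w_i)$, so $S_0=1+G^2|y-w|^2$. Take $q:=G$. The first part of \eqref{gap} is clear. Suppose that $cS_0-G^2=\sum h_i^2$. Each $h_i$ is bounded, hence constant, on each hyperplane of $\{G=0\}$, and these hyperplanes all contain $0$. So $h_i=c_i+G\ell_i$ with $\ell_i$ affine and $\sum c_i^2=c$. Therefore
\[2\sum c_i\ell_i\,=\,G\cdot\Big(c\,|y-w|^2-1-\sum\ell_i^2\Big)\,.\]
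Since $\deg G\ge2$, the last factor vanishes identically. But it is negative at $w$.

Let $t=2$ and $p\ge3$. Let $\psi_0$ consist of Gaussians on the $y_1$-axis and the $y_2$-axis, an atom at $(1,1,1,0,\ldots,0)$, and an atom at the point at infinity of the $y_3$-axis. A basis of $I$ is formed by
\[y_3(y_1-1)\,,\quad y_3(y_2-1)\,,\quad y_3-y_1y_2\,,\]
and the monomials that involve one of $y_4,\ldots,y_p$. Take $q:=y_3$. If $|y_1-1|\ge1$ or $|y_2-1|\ge1$, then $q^2\le S_0$. Otherwise $|q|\le|y_3-y_1y_2|+4$. This gives the first part of \eqref{gap}. For the second part, substitute $y_3=y_1y_2$ and $y_4=\cdots=y_p=0$, and apply the previous argument with $G=y_1y_2$ and $w=(1,1)$.

\emph{Step 2.} Let $\phi_0$ be a probability measure with finite moments and support $\{x\in\R^n:x_1\in\{1,\ldots,t\}\}$. Add $\eta$ times a standard Gaussian to $\phi_0$ and to $\psi_0$, obtaining $\phi_\eta$ and $\psi_\eta$. Diagonalize the moment matrices of $\psi_0$ and of the Gaussian simultaneously. This shows that $\eta K^{\psi_\eta}_t\succeq E$ and $\eta K^{\psi_\eta}_t\to E$ as $\eta\to0$, where $E$ is the sum of the squares of a basis of $I$. Property \eqref{gap} does not depend on the basis, so we may take $S_0=1+E$.

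Likewise $\M_{t-1}(\phi_0)$ is positive definite, and $\prod_{j=1}^t(x_1-j)$ spans the kernel of $\M_t(\phi_0)$. So $K^{\phi_\eta}_{t-1}(0)$ is bounded and $\eta K^{\phi_\eta}_t(0)$ has a positive limit. For the product functional $\phi_\eta\otimes\psi_\eta$ on $\R[z]_{2t}$ and $x=0$ we have
\[k_t=\sum_{j=0}^t\big(K^{\phi_\eta}_j(0)-K^{\phi_\eta}_{j-1}(0)\big)K^{\psi_\eta}_{t-j}\,,\qquad K_{-1}:=0\,.\]
Hence $cS_0\preceq\eta k_t\preceq C(1+\eta K^{\psi_\eta}_t)$ for small $\eta$. In particular $F_\eta:=C'\eta k_t-q^2$ is nonnegative on $\R^p$. None of the constants depends on $\eta$.

Let $L$ be the functional with $K^L_t=k_t$, a positive multiple of $\nu_{0,t}$. If $L(F_\eta)\ge0$, then $L(q^2)\le C'\eta N_t$, and Lemma \ref{lem-sos}(i) gives
\[q^2\preceq CC'N_t\,(1+\eta K^{\psi_\eta}_t)\,.\]
The SOS cone is closed, so by \eqref{gap} this fails for small $\eta$. Fix such an $\eta$. Then $\nu_{0,t}$ is negative on the nonnegative polynomial $F_\eta$. This persists under small changes of $x$ and of the moments of degree at most $2t$. Finally, the moments of $\phi_\eta$ and $\psi_\eta$ are limits of moments of smooth positive densities on large boxes centered at $0$, and normalizing the masses only rescales $\nu_{x,t}$.
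\end{proof}

Part (iii) refutes one half of the conjecture in \cite{Las}. The other half fails for every measure when $p=1$.

\begin{theorem}\label{th-dep}
Let $p=1$. For every $\mu$, the set of $x$ at which $\nu_{x,2}$ extends $\nu_{x,1}$ lies in the zero set of a nonzero polynomial.
\end{theorem}
\begin{proof}
After an affine change of variables that preserves the family of fibers, $\mu$ has mean $0$ and identity covariance. Put $A:=K^\phi_1=1+|x|^2$. Then $\Pi_1=1+y^2/A$, so $\nu_{x,1}$ has moments $1,0,A$. Write $K^\mu_2=\gamma y^4+c_3(x)y^3+c_2(x)y^2+\cdots$, where $\gamma>0$ is constant. If $\nu_{x,2}$ extends $\nu_{x,1}$, its monic orthogonal quadratic has the form $y^2-\beta y-A$, and so
\[K^\mu_2(x,y)=K^\phi_2(x)\,(1+y^2/A)+\gamma\,(y^2-\beta y-A)^2\,.\]
Comparing the coefficients of $y^3$ and $y^2$ gives $K^\phi_2(x)=A(x)D(x)$, where $D:=c_2-c_3^2/(4\gamma)+2\gamma A$ lies in $\R[x]_2$. It remains to show that $K^\phi_2=AD$ cannot hold identically.

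Suppose it does. Homogenize with a variable $x_0$ and regard $\phi$ as a functional on quartic forms. Choose coordinates $u_0,\ldots,u_n$ in which $A=\sum u_i^2$ and $D$ is diagonal. Then $AD$ is invariant under all sign changes of the $u_i$. By injectivity of $L\mapsto K^L_2$, so is the functional $\phi$.

Write $x_0=\sum\alpha_iu_i$. Since $\M_1(\phi)$ is the identity, for $i\ne j$ we have
\[0=\phi(x_0^2u_iu_j)=2\alpha_i\alpha_j\,\phi(u_i^2u_j^2)\,,\qquad\phi(u_i^2u_j^2)>0\,.\]
Thus $x_0=\pm u_i$ for some $i$, and $x_0\mapsto-x_0$ is one of the sign changes. So the third moments of $\phi$ vanish. Then $K^\phi_2-A$ is the sum of the squares of a basis of the span of the $x_ix_j-\delta_{ij}$. At the complex point $(\sqrt{-1},0,\ldots,0)$ these polynomials are real and not all zero, while $A=0$. So $K^\phi_2\ne AD$ at that point.
\end{proof}

\subsection{The limit of the conditional factor}
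\begin{assumption}\label{ass}
The point $x$ satisfies $U\ne\emptyset$, and:

(a) $\mu$ is regular and has a bounded density $f$, continuous and positive on $\mathrm{int}(\Omega)$.

(b) $s_n(t)\Lambda^\phi_t(x)\to W'\in(0,\infty)$, and $s_d(t)\Lambda^\mu_t(x,y)\to W(y)\in(0,\infty)$ uniformly on compact subsets of $U$.

(c) $\sigma_x(\Omega_x\setminus U)=0$.
\end{assumption}
Condition (b) is what the hypotheses of \cite[Theorem 3.4]{Las} provide. Condition (c) holds if $\Omega_x\setminus U$ lies in an algebraic hypersurface, e.g. if it is finite. Corollary \ref{coro} gives a large class where all three hold.

\begin{theorem}\label{th-main}
Let $n,p\ge1$ and let Assumption \ref{ass} hold. Define
\[r(y):=\binom{n+p}{p}\frac{W(y)}{W'}\,,\qquad\nu_x(dy):=1_U(y)\,r(y)\,\sigma_x(dy)\,.\]
Then for any choice of the measures $\rho_{x,t}$, as $t\to\infty$:

(i) $\int_{\R^p}\varphi\,d\rho_{x,t}\to\int\varphi\,d\nu_x$ for every continuous $\varphi$ of polynomial growth. For $p=1$ this applies to any representing measures of the $\nu_{x,t}$.

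(ii) For every compact $E\subset U$,
\[\int_E\left|\frac{\Lambda^\phi_t(x)\cdot\Lambda^{\rho_{x,t}}_t(y)}{\Lambda^\mu_t(x,y)}-1\right|dy\,\longrightarrow\,0\,.\]

(iii) If $\Omega=X\times Y$, then $\nu_{x,t}(F)\to\int F\,d\nu_x$ for every $F\in\R[y]$, whether or not the $\nu_{x,t}$ have representing measures.
\end{theorem}
\begin{proof}
Write $\rho_t:=\rho_{x,t}$, $\sigma:=\sigma_x$ and $D_t:=N_tK^\phi_t(x)$. We use the notation of Section \ref{sec-loc}. By (b), $D_t/t^d$ has a positive limit, $r$ is continuous, and
\begin{equation}\label{ratio}
N_t/\Pi_t\to r\,,\qquad k_{t'}/D_t\to\theta^d/r\,,\quad\mbox{locally uniformly on $U$.}
\end{equation}

\emph{Step 1: proof of (i).} We have $\rho_t(\Pi_t)=N_t$ and $K^{\rho_t}_t\le\Pi_t$. By \eqref{growth}, Lemma \ref{lem-bbw} applies, and
\[\xi_t:=\Pi_t\rho_t/N_t=K^{\rho_t}_t\rho_t/N_t\,\longrightarrow\,\sigma\,.\]
Now $\int_{\R^p}\varphi\,d\rho_t=\int\varphi\,(N_t/\Pi_t)\,d\xi_t$, where the integrand is extended by $0$ at infinity. Lemma \ref{lem-sos}(iii) gives $N_t/\Pi_t=D_t/k_t\le C$, and \eqref{growth} gives $N_t/\Pi_t\le e^{-2tQ+o(t)}$. Recall that $Q>0$ off $\Omega_x$ and $Q\ge\log^+(|y|/R)$. So for large $t$ the integrands are uniformly bounded. They converge to $1_U\varphi\,r$ locally uniformly on the complement of $\Omega_x\setminus U$ in $\RP^p$. By (c) this open set has full $\sigma$-measure, and (i) follows.

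\emph{Step 2: compactness.} From now on $L_t$ denotes either $\rho_t$ or, when $\Omega=X\times Y$, the functional $\nu_{x,t}$. In both cases $L_t$ is nonnegative on SOS and $L_t(k_t)=D_t$. If $\deg F\le t/2$, Lemma \ref{lem-sos} gives $c\,t^dF^2\preceq F^2k_{\lceil t/2\rceil}\preceq\|F\|_Y^2\,k_t$. Hence, by Cauchy--Schwarz,
\begin{equation}\label{basic}
L_t(F^2)\le C\|F\|_Y^2\,,\qquad|L_t(F)|\le C\|F\|_Y\,,\qquad\deg F\le t/2\,.
\end{equation}
So every subsequence has a further subsequence along which all moments converge. The limit is nonnegative on squares and continuous for $\|\cdot\|_Y$, so it is a measure $\nu$ on $Y$. We work along such a subsequence. For $L_t=\rho_t$ it is the whole sequence, and $\nu=\nu_x$. By \eqref{basic} and uniform approximation, $L_t(\varphi_m)\to\int\varphi\,d\nu$ for Landau polynomials.

The sequence $(L_t)$ is tame. For $\rho_t$ this follows from $|\rho_t(F)|\le N_t\sup|F|/\Pi_t$ and \eqref{growth}. For $\nu_{x,t}$ it follows from Lemma \ref{lem-tame}, since $q^2\preceq\|q\|_Y^2k_t$ for $q\in\R[y]_t$.

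\emph{Step 3: a lower bound on $\nu$.} Let $y_0\in U$, let $\delta$ be admissible, and put $B:=B(y_0,\delta)$ and $A:=B(y_0,\delta/2)$. We claim that $\sigma(A)>0$ and that for compact $E\subset A$,
\begin{equation}\label{lower}
\limsup_t\int_EN_t\,\Lambda^{L_t}_t(y)\,dy\,\le\,\theta^{-p}\,|A|\,\frac{\nu(A)}{\sigma(A)}\,.
\end{equation}

Lemma \ref{lem-bbw} applies to $\tau_j:=e^{-\sqrt j}\rho_j+1_B\,dy$, so $K^{\tau_j}_j\tau_j/N_j\to\sigma$. On a ball or a cube, the sup norm and the $L^2$ norm on $\R[y]_j$ differ by a factor at most polynomial in $j$. We use this twice.

First, let $\mathcal C\supset Y$ be a cube. By \eqref{basic}, $\tau_j(q^2)\le2\int_{\mathcal C}q^2dy$ for $\deg q\le j/2$ and large $j$. So $K^{\tau_j}_j\ge cj^p$ by Lemma \ref{lem-sos}(iii) in dimension $p$. Weak convergence, applied to a closed ball in $A$, gives $\sigma(A)>0$.

Second, $K^{\tau_j}_j$ grows at most polynomially on $B$, so $e^{-\sqrt j}\int_AK^{\tau_j}_jd\rho_j\to0$. Therefore $\liminf_j\int_AK^{\tau_j}_jdy/N_j\ge\sigma(A)$.

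Take $j=t'$, and let $y_t$ maximize $K^{\tau_j}_j$ on $\overline A$. The polynomial $q_t\in\R[y]_{t'}$ that attains $\Lambda^{\tau_j}_j(y_t)$ satisfies
\[q_t(y_t)=1\,,\qquad\int_Bq_t^2\,dy\le\tau_j(q_t^2)\le\frac{(1+o(1))\,|A|}{\theta^pN_t\,\sigma(A)}\,,\]
and $q_t^2\le\tau_j(q_t^2)K^{\tau_j}_j\le e^{2t'Q+o(t)}$. By \eqref{peak}, the SOS $S_t:=q_t^2\,b(\cdot-y_t)^{2m}$ satisfies the hypotheses of Lemma \ref{lem-slide} with $\delta'=\delta/2$. Also $S_t(y_t)=1$, and $S_t\le q_t^2$ on $B$.

Choose $\varphi\in C_c(A)$ with $0\le\varphi\le1$ and $\varphi=1$ on $E$. Lemma \ref{lem-sos}(i), evaluated at $y_t+h$, gives
\[L_t\big(\varphi_mS_t(\cdot-h)\big)\,\ge\,\varphi_m(y_t+h)\,\Lambda^{L_t}_t(y_t+h)\,.\]
Integrate over $|h|\le\delta$, noting that the points $y_t+h$ cover $A$. By Lemma \ref{lem-slide},
\[\int_E\varphi_m\,\Lambda^{L_t}_t\,dy\,\le\,L_t(\varphi_m)\int_Bq_t^2\,dy+O(e^{-ct})\,.\]
Multiplying by $N_t$ and letting $t\to\infty$ proves \eqref{lower}.

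\emph{Step 4: proof of (ii).} Take $L_t=\rho_t$. The function $\Gamma_t:=N_t\Lambda^{\rho_t}_t-N_t/\Pi_t$ is nonnegative by \eqref{ineq}. Let $A':=B(y_0,\delta/4)$. Use \eqref{ratio} and \eqref{lower} with compact sets increasing to $A$. As $\nu=r\sigma$ on $U$, we get
\[\limsup_t\int_{A'}\Gamma_t\,dy\,\le\,|A|\,\big(\theta^{-p}\sup_Ar-\inf_Ar\big)\,.\]
Any compact $E\subset U$ is covered by such balls $A'$, centered in $E$ and of a common radius, with $\sum|A|$ bounded independently of $\delta$. Let $\delta\to0$ and then $\eps\to0$. This gives $\int_E\Gamma_t\,dy\to0$. The integrand in (ii) is $\Gamma_t\Pi_t/N_t$, and $\Pi_t/N_t$ is bounded on $E$.

\emph{Step 5: an upper bound on $\nu$.} Now let $\Omega=X\times Y$ and $L_t=\nu_{x,t}$. For $\deg F\le4m$ put $\lambda_t(F):=L_t(F\,k_{t-4m})/D_t$. Lemma \ref{lem-sos} gives
\[c\,L_t(F^2)\,\le\,\frac{L_t(F^2k_{t-4m})}{D_t}\,\le\,\|F\|_Y^2\,,\]
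with $c$ independent of $\eps$. By Cauchy--Schwarz, $|\lambda_t(F)|\le\|F\|_Y$. As in Step 2, a further subsequence of $\lambda_t$ converges to a measure $\lambda$ on $Y$, and $\lambda_t(\varphi_m)\to\int\varphi\,d\lambda$. Moreover $\lambda(Y)\le1$ and $\lambda\ge c\,\nu$. We claim that
\begin{equation}\label{upper}
\lambda\,\ge\,\theta^d\,\nu/r\quad\mbox{on $U$.}
\end{equation}

Fix $y_0\in U$ and $\eta\in(0,1/2)$. Take an admissible $\delta$ so small that $\sup f\le(1+\eta/2)\inf f$ on $B(z_0,4\delta)$, and $\sup r\le(1+\eta)\inf r$ on $B:=B(y_0,\delta)$. Let $\chi:\R^d\to[0,1]$ be continuous, supported in $B(z_0,(1-\eta)\delta)$, and equal to $1$ on $B(z_0,(1-2\eta)\delta)$. Identify $h\in\R^p$ with $(0,h)$. Then for large $t$,
\begin{equation}\label{shift}
\int(\chi_mq)(z-h)^2\,d\mu(z)\,\le\,(1+\eta)\int q^2d\mu\,,\quad\forall q\in\R[z]_{t'},\ |h|\le\delta\,.
\end{equation}
Indeed, the region $|z-z_0|<3\delta$ contributes at most $(1+\eta/2)\int q^2d\mu$. Elsewhere use $q^2\le K^\mu_{t'}\int q^2d\mu$. By \eqref{landau} and Lemma \ref{lem-unif}, $(\chi_m^2K^\mu_{t'})(z-h)$ is uniformly exponentially small on the rest of $\Omega$:
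\begin{itemize}
\item if $3\delta\le|z-z_0|\le2a$, then $V(z-h)=0$ and $\mathrm{dist}(z-h,\mathrm{supp}\,\chi)\ge\delta$;
\item if $|z-z_0|\ge2a$, then $V(z-h)\le c_0\eps a^2/2$ and this distance is at least $a$.
\end{itemize}

Put $S_t:=\chi_m(x,\cdot)^2\,k_{t'}$. By \eqref{shift} and Lemma \ref{lem-sos}(i),
\[S_t(\cdot-h)\,\preceq\,(1+\eta)\,k_{t-4m}\,,\qquad|h|\le\delta\,.\]
By \eqref{landau} and Lemma \ref{lem-unif}, $S_t$ satisfies the hypotheses of Lemma \ref{lem-slide} with $\delta'=(1-\eta)\delta$. Let $0\le\varphi\in C_c(B(y_0,\eta\delta))$. Multiply the last display by $\varphi_m$, apply $L_t/D_t$, and integrate in $h$:
\[(1+\eta)\,|B|\,\lambda_t(\varphi_m)\,\ge\,L_t(\varphi_m)\int_B\frac{S_t}{D_t}\,dy-o(1)\,.\]
With \eqref{ratio} this yields
\[\int\varphi\,d\lambda\,\ge\,\theta^d\,\frac{(1-2\eta)^p}{(1+\eta)^2}\int\frac{\varphi}{r}\,d\nu\,.\]
By a partition of unity the same holds for all $0\le\varphi\in C_c(U)$. Letting $\eta\to0$ proves \eqref{upper}.

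\emph{Step 6: proof of (iii).} Combine \eqref{upper} with $\lambda(Y)\le1$ and $\lambda\ge c\,\nu$, and let $\eps\to0$:
\begin{equation}\label{mass}
\int_U\frac{d\nu}{r}+c\,\nu(Y\setminus U)\,\le\,1\,.
\end{equation}
On the other hand $N_t\Lambda^{L_t}_t=N_t/\Pi_t\to r$. So \eqref{lower} gives $\nu(A)\ge\theta^p\sigma(A)\inf_Ar$ for all small balls $A$ about any point of $U$. By differentiation of measures, and letting $\eps\to0$, we get $\nu\ge r\sigma$ on $U$.

Here $Q$ is the restriction of $V_Y$ to $\R^p$, so $V_Q=V_Y$ and $\sigma$ is the equilibrium measure of $Y=\Omega_x$. Thus $\sigma(U)=1$ by (c), and \eqref{mass} forces $\nu=\nu_x$. As the subsequence was arbitrary, (iii) follows.
\end{proof}

\subsection{Discussion}
The limits in Assumption \ref{ass}(b) are known for the ball and the simplex \cite{KL}. Huang \cite[Corollary 1.3 and Remark 1.4]{Hua} recently treated every centrally symmetric convex body $E\subset\R^d$. If a Bernstein--Markov measure $\mu$ with support $E$ has a continuous positive density $f$ on $\mathrm{int}(E)$, then $s_d(t)\Lambda^\mu_t\to f/w_E$ locally uniformly there, where $w_E$ is the equilibrium density of $E$. We use this result only in the next statement.

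\begin{corollary}\label{coro}
Let $\Omega$ be a centrally symmetric convex body, semi-algebraic if $p>1$. Let $\mu$ have a continuous positive density on $\Omega$, and let $x\in\mathrm{int}(X)$. Then Theorem \ref{th-main} applies, and $\nu_x$ is given on $U$ by \eqref{intro-lim}. In particular:

(i) If $\Omega=X\times Y$, then in all moments,
\[\nu_{x,t}\,\longrightarrow\,\binom{n+p}{p}\,\hat\mu(dy\,|\,x)\,.\]

(ii) If $p=1$, then weakly and in all moments,
\[\nu_{x,t}\,\longrightarrow\,\frac{n+1}{\pi^2}\,\frac{w_X(x)}{w_\Omega(x,y)}\left(\int_\R\frac{V_\Omega(x,u)}{(u-y)^2}\,du\right)\hat\mu(dy\,|\,x)\,.\]
\end{corollary}
\begin{proof}
Regularity is classical for convex bodies. The marginal $\phi$ inherits the Bernstein--Markov property, and its density $g$ is continuous and positive on $\mathrm{int}(X)$. So (b) holds with $W=f(x,\cdot)/w_\Omega(x,\cdot)$ and $W'=g(x)/w_X(x)$. Condition (c) holds because $\Omega_x\setminus U=\partial\Omega_x$ lies in an algebraic hypersurface.

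(i) We saw that $\sigma_x$ is the equilibrium measure of $Y$. The equilibrium measure of a product is the product of the equilibrium measures \cite{Blo}, so $w_\Omega=w_Xw_Y$.

(ii) Let $H$ be the Poisson integral of $Q$ in each half-plane, with $H=Q$ on $\R$. Then $H=\log^+|y|+O(1)$. By the maximum principle, $H$ dominates every competitor in the definition of $V_Q$. One competitor is $V(x,\cdot)$, which equals $H$ on $\R$. So $H$ has the sub-mean value property at real points and is itself a competitor. Thus $V_Q=H$ and $\sigma_x=\Delta H/(2\pi)$. At $y\in U$, where $Q$ vanishes locally, the derivative of $H$ into each half-plane is $\pi^{-1}\int Q(u)(u-y)^{-2}du$. So $\sigma_x$ has density $\pi^{-2}\int Q(u)(u-y)^{-2}du$ on $U$.
\end{proof}

In (i) the mass of $\nu_{x,t}$ equals $1$ for $t=1$ and tends to $\binom{n+p}{p}$. So independence of $t$ fails for every $p$. Also, the measure in \cite[Theorem 3.1]{Las} should be read as a finite measure, which is what the proof there gives, and not as a probability measure.

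In general the limit is not a multiple of the conditional distribution. Let $\Omega$ be the unit disc, and put $\alpha:=\sqrt{1-x^2}$ and $\beta:=\sqrt{1-x^2-y^2}$. Then $w_X=1/(\pi\alpha)$ and $w_\Omega=1/(2\pi\beta)$, and $V_\Omega(z)=\operatorname{arccosh}|z|$ for real $z\notin\Omega$. Integrating by parts in (ii) and substituting $u^2=\alpha^2+\beta^2v^2$ gives
\[\frac{d\nu_x}{d\hat\mu(\cdot\,|\,x)}(y)\,=\,\frac{8}{\pi^2\alpha}\int_0^\infty\sqrt{\frac{\alpha^2+\beta^2v^2}{1+\beta^2v^2}}\;\frac{dv}{1+v^2}\,.\]
This equals $4/\pi$ when $x=0$, and is strictly decreasing in $|y|$ when $x\ne0$.

\section{Conclusion}
An exact disintegration of the Christoffel function with a conditional measure is guaranteed only in Hilbert's three cases. For every $p$ there is a one-sided disintegration with a measure, and under Assumption \ref{ass} it becomes exact inside the fiber as $t$ grows. Its conditional factor converges. In the setting of Corollary \ref{coro}, the limit is the conditional density times a measure that depends only on $\Omega$ and $x$.

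One case is left open. When $p>1$ and $\Omega$ is not a product, we have proved convergence of the measures $\rho_{x,t}$ but not of the functionals $\nu_{x,t}$. Our proof for the latter uses the product structure in Lemma \ref{lem-tame} and in the identity $\sigma_x(U)=1$.

\end{document}
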